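# Learning ω-Regular Objectives in Unknown Rectangular Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversary picks each transition distribution from an uncertainty set. We ask whether an agent that does not know these sets, and never sees the adversary's choices, can learn to attain the robust value of a parity objective. We consider $s$-rectangular and $(s,a)$-rectangular RMDPs with $n$ states and action set $A$. They are played for $K$ episodes, each a complete infinite play, and the learner's computation is unrestricted.

First, suppose that the RMDP is one of $N$ known candidates, with uncertainty sets of any shape. We obtain expected regret $O(\sqrt{n|A|K\log N\log K})$, with no dependence on mixing times or smallest probabilities. For $s$-rectangular sets and $N\ge(n|A|)^2$, this is optimal up to the factor $\sqrt{\log K}$ whenever it is below $K$. Second, we remove the candidate list in two cases. For linearly defined $(s,a)$-rectangular RMDPs, the regret is logarithmic in a known bound on the encoding size. For reachability with arbitrary sets, the regret against the $H$-step value depends on $H$ only through $\sqrt{\log\log H}$, and this factor is necessary for $s$-rectangular sets. Finally, some restriction is unavoidable: Büchi objectives cannot be learned at all over arbitrary compact convex $s$-rectangular sets.

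## 1 Introduction

**Robust MDPs.** An RMDP replaces the transition function of a Markov decision process (MDP) by sets of possible distributions. An adversarial environment resolves this uncertainty anew at every step. Under $(s,a)$-rectangular uncertainty it may react to the agent's current action. Under the more general $s$-rectangular uncertainty it commits before seeing that action, so the model includes concurrent stochastic games.

**Parity and ω-Regular Objectives.** Safety, reachability and liveness requirements are $\omega$-regular. All of them become parity objectives after a product with a deterministic automaton. Asadi et al. (2026a) compute the parity values of $(s,a)$-rectangular RMDPs whose uncertainty sets are given by linear constraints. Their open directions include nonlinear sets, weaker rectangularity, and learning from samples.

**Learning.** We study learning, and we allow both nonlinear sets and $s$-rectangularity. The samples are generated by the adversary of the model itself. The uncertainty sets then cannot be estimated, because the adversary may withhold its worst distribution for as long as it likes. We ask whether the agent can nevertheless win as often as the robust value promises.

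There are two obstacles. A lost play does not reveal which of its infinitely many steps was at fault. Moreover, truncation is expensive: already in concurrent reachability games, approximating the value can require a doubly exponential horizon $H$ (Hansen, Ibsen-Jensen and Miltersen 2011). Even a regret bound polynomial in $\log H$ is then exponential in the number of states.

**Contributions.** Our regret bounds count complete plays, and we make no claim about running time.

1. *Candidate models.* We give a learner for any countable class of $s$-rectangular RMDPs and any parity objective. For $N$ candidates, its expected regret is $O(\sqrt{n|A|K\log N\log K})$ (Theorem 8). This is polynomial in the encoding size for rational polytopes, ellipsoids, divergence balls and any other finitely described sets. A variant uses only finite observations. Given a lower bound $\lambda>0$ on the value, it satisfies the objective almost surely after $O(n|A|\log N/\lambda)$ expected restarts (Theorem 9).

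2. *No candidate models.* For linearly defined $(s,a)$-rectangular RMDPs with encoding size at most $L$ and colors $0,\dots,d$, we obtain regret $O(n\sqrt{(d+1)|A|K}\log(LK))$ (Theorem 11). For reachability with arbitrary $s$-rectangular sets, the regret against the $H$-step value is $n|A|\sqrt{K\log\log H}$, up to factors logarithmic in $n|A|K$ (Theorem 12).

3. *Lower bounds for $s$-rectangular sets.* For large enough $N$ and $H$, the terms $\sqrt{n|A|K\log N}$ and $\sqrt{K\log\log H}$ are necessary, up to the trivial cap $K$ (Theorem 13). With arbitrary compact convex sets, every learner almost surely loses every episode of some three-state Büchi RMDP of value $1$ (Theorem 14).

The main idea is to split the hypotheses into one team per state by solving a transportation problem. The dual solution is a single potential, and each team vouches for its drift at that team's state. The bets of all teams then telescope along the play, however long it is.

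**Related Work.** Learning against an unobserved adversary has been studied for finite horizons, with dynamics that may depend on the step. Tian et al. (2021) obtain regret of order $K^{2/3}$. Appel and Kosoy (2025) obtain $\tilde O(H\sqrt{n^3|A|K})$ for RMDPs, and Liu et al. (2026) give near-optimal $\sqrt K$ bounds for Markov games. These results do not cover infinite plays. In ordinary MDPs, regret can be made independent of the horizon (Zhang, Ji and Du 2022). Theorem 13 shows that this fails for $s$-rectangular RMDPs. Appendix A discusses further work and the origins of our tools.

## 2 Preliminaries and Model Description

**Notation.** We write $\Delta(X)$ for the distributions on $X$ and $\|\cdot\|$ for the maximum norm. We fix finite sets $S$ and $A$ and an initial state $s_0$. We put $n=|S|$ and $\Gamma=(n+1)|A|$.

**RMDPs.** An *$s$-rectangular RMDP* $\mathcal M$ assigns to each state a nonempty set $\mathcal P(s)\subseteq\Delta(S)^A$. At step $t$, the environment picks $q\in\mathcal P(s_t)$ while the agent independently draws an action $a_t$. The next state has distribution $q_{a_t}$. Both players may use the history and randomize. An agent policy is *positional* if it is a map $S\to A$.

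The RMDP is *$(s,a)$-rectangular* if $\mathcal P(s)=\prod_a\mathcal P(s,a)$. It is moreover *linearly defined* if each $\mathcal P(s,a)$ is given as a projection of a rational polyhedron. Unless stated otherwise, we assume neither convexity nor closedness.

**Objectives and Values.** Fix a coloring $C:S\to\{0,\dots,d\}$. A play is *winning* if the largest color that it sees infinitely often is even. Let $\chi(s)=1$ if $C(s)$ is even, and $\chi(s)=0$ otherwise. The *value* is
$$\mathrm{val}(\mathcal M)=\sup_\sigma\inf_\tau\Pr\nolimits^{\sigma,\tau}_{s_0}[\text{the play is winning}],$$
where $\sigma$ and $\tau$ range over the policies of the agent and the environment. A *Büchi* objective uses only the colors $1$ and $2$. A *reachability* objective is a Büchi objective whose states of color $2$, the targets, are absorbing. Its *$H$-step value* $\mathrm{val}_H(\mathcal M)$ is the value of reaching a target within $H$ steps.

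The one-step operator is
$$(\mathsf Tv)(s)=\max_{\alpha\in\Delta(A)}\ \inf_{q\in\mathcal P(s)}\ \sum_a\alpha(a)\,q_a\cdot v .$$
The maximum exists because the infimum is Lipschitz in $\alpha$. The operator is monotone and nonexpansive.

**Model Assumption.** A *learner* knows $S$, $A$, $C$ and $s_0$. It plays a sequence of episodes, each an infinite play from $s_0$. Its policy in an episode may depend measurably on all earlier plays. It observes only states and its own actions. When plays are absorbed in finite time, this is the usual episodic model.

An environment is *consistent* with $\mathcal M$ if all its choices lie in the uncertainty sets of $\mathcal M$. It may know the learner and adapt to the entire past. We write $\mathrm{Win}_K$ for the number of winning plays among the first $K$.

**Problem Statement.**

> Without knowing $\mathcal M$, keep the regret $\mathrm{Reg}_K=K\,\mathrm{val}(\mathcal M)-\mathrm{Win}_K$ small against every environment consistent with $\mathcal M$.

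Section 3 gives a procedure for one episode. Section 4 builds the learners from it, and Section 5 gives the lower bounds.

## 3 Single-Episode Sub-Procedure

We first express the claim that the value is high by one-step inequalities. We then test many such claims in a single play. The proofs are in Appendix B.

### 3.1 Certificates

A *rate vector* is an element $\varepsilon=(\varepsilon_0,\dots,\varepsilon_d)$ of $\{\frac12,\frac14,\frac18,\dots\}^{d+1}$. One may think of the play as stopping with probability $\varepsilon_c$ at a state of color $c$, and being won if $c$ is even.

Let $f$ be a bounded function from rate vectors to a finite-dimensional real space. A vector $y$ is a *nested limit* of $f$ if there are functions $f_0=f,f_1,\dots,f_{d+1}=y$ such that:

- $f_c$ depends only on $\varepsilon_c,\dots,\varepsilon_d$;
- $f_{c+1}(\varepsilon)$ is a limit point of $f_c(\varepsilon)$ as $\varepsilon_c\to0$ with the higher coordinates fixed.

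Nested limits exist by the Bolzano–Weierstrass theorem.

A fixed rate vector cannot detect an odd color that recurs very rarely, so we change the rates during the play. A *schedule* assigns a rate vector $\varepsilon^t$ to each finite color sequence $c_0,\dots,c_{t-1}$. The rate of step $t$ is $e_t=\varepsilon^t_{c_t}$.

**Lemma 1 (Schedules).** *Let $y$ be a nested limit of $f$, let $\xi>0$, and let $B$ be a set of colors. Some schedule satisfies the following on every infinite color sequence.*

- *(a) $\|f(\varepsilon^0)-y\|+\sum_t\|f(\varepsilon^{t+1})-f(\varepsilon^t)\|\le\xi$.*
- *(b) $\sum_{t:\,c_t\in B}e_t\le\xi$.*
- *(c) If the largest color seen infinitely often is not in $B$, then $\sum_{t:\,c_t\notin B}e_t=\infty$.*

A *certificate* $h$ consists of a vector $v^h_\varepsilon\in[0,1]^S$ and mixed actions $\alpha^h_\varepsilon(s)\in\Delta(A)$ for every rate vector $\varepsilon$. Its *claim* $\lambda_h$ is the infimum of $y(s_0)$ over the nested limits $y$ of $\varepsilon\mapsto v^h_\varepsilon$. It is *valid* for $\mathcal M$ if, for all $\varepsilon$, $s$ and $q\in\mathcal P(s)$,
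$$v^h_\varepsilon(s)\le(1-\varepsilon_{C(s)})\sum_a\alpha^h_\varepsilon(s)(a)\,q_a\cdot v^h_\varepsilon+\varepsilon_{C(s)}\chi(s).\tag{1}$$

**Proposition 2.** *Every $s$-rectangular RMDP $\mathcal M$ has a valid certificate with claim at least $\mathrm{val}(\mathcal M)$. If $\mathcal M$ is $(s,a)$-rectangular, then the agent also has an optimal positional policy.*

The second statement extends the agent's half of the positional determinacy result of Asadi et al. (2026a) to arbitrary uncertainty sets.

### 3.2 Testing Many Certificates at Once

Let $\mu$ give positive weights $\mu_h$, with total $m$, to finitely many certificates. Let $\bot$ be an extra symbol. A *plan* is a nonnegative matrix $\mu(h,s)$, with columns indexed by $S\cup\{\bot\}$, whose row sums are $\mu_h$ and whose column sums are all $m/(n+1)$. The *team* of $s$ consists of the certificates with $\mu(h,s)>0$.

**Lemma 3 (Teams).** *For any vectors $v^h\in[0,1]^S$, there are a vertex of the polytope of plans and a vector $x\in[0,1]^S$ such that:*

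- *(i) $x\ge v^h$ for some $h$;*
- *(ii) if $h$ is in the team of $s\in S$, then $v^h(s)-x(s)=\max_{s'\in S}\big(v^h(s')-x(s')\big)\ge0$.*

By (ii), inequality (1) at $s$ passes from $v^h$ to $x$. Every member of the team of $s$ therefore makes a claim about the same potential $x$. The members may still recommend different mixed actions. The next lemma lets all of them bet on one sampled action, with a total stake that does not depend on the sample.

**Lemma 4 (Stakes).** *Let finitely many weights $\omega_h>0$ and mixed actions $\alpha^h$ be given, and let $0<D\le\sum_h\omega_h/|A|$. There are $\alpha\in\Delta(A)$, numbers $b_h\ge0$ and stakes $\theta_h(a)\in[0,1]$ such that*
$$\alpha(a)\theta_h(a)=b_h\alpha^h(a)\ \text{ for all }h,a,\qquad\sum_h\omega_h\theta_h(a)=D\ \text{ whenever }\alpha(a)>0.$$

**Algorithm 1: $\mathsf{Play}(\mu,\kappa,\xi)$**, for $\kappa\in(0,\frac12]$ and $\xi\in(0,1)$. Let $\lambda$ be the least claim in the support of $\mu$.

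1. For each $\varepsilon$, apply Lemma 3 to the vectors $v^h_\varepsilon$. This gives $x_\varepsilon$ and a vertex, which we name by an integer $\iota_\varepsilon$ from a fixed numbering of the vertices.
2. Apply Lemma 1 to a nested limit of $f(\varepsilon)=((v^h_\varepsilon)_h,x_\varepsilon,\iota_\varepsilon)$, with $B$ the even colors. Since $\xi<1$, the plan is constant along this schedule. Call it $\mu(h,s)$. Set $\omega(h,s)\gets\mu(h,s)$ and $Y\gets0$.
3. At each step $t$, with $x_t=x_{\varepsilon^t}$:
   - Apply Lemma 4 to the team of $s_t$, with weights $\omega(h,s_t)$, mixed actions $\alpha^h_{\varepsilon^t}(s_t)$ and $D=m/(2\Gamma)$. Draw $a_t\sim\alpha$ and observe $s_{t+1}$.
   - Put $\hat x_t=(1-e_t)x_t(s_{t+1})+e_t\chi(s_t)$ and $z_t=\dfrac{1-\kappa\hat x_t}{1-\kappa x_t(s_t)}-1$.
   - Divide each $\omega(h,s_t)$ by $1+\theta_h(a_t)z_t/4$. Add $\ln(1+z_t)$ to $Y$.
   - Raise an *alarm* if $Y\ge\kappa(\lambda-7\xi)$ or $\sum_h\omega(h,s_t)<\frac m{2(n+1)}$. After an alarm, freeze all variables and play a fixed action.
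4. Let $\omega_\infty(h,s)$ be the lower limit of $\omega(h,s)$, and let $\psi(r)=2r/(1+r)$. Return
$$\rho_h=\frac1{\mu_h}\sum_{s:\,\mu(h,s)>0}\mu(h,s)\,\psi\!\left(\frac{\omega_\infty(h,s)}{\mu(h,s)}\right).$$

The second alarm condition ensures that Lemma 4 is always applicable. Put $Z=1$ if no alarm is raised, and $Z=0$ otherwise.

**Lemma 5 (One episode).**

- *(i) If $Z=1$, then the play is winning.*
- *(ii) On every play, $\displaystyle\sum_h\mu_h(\rho_h-1)\le-\frac{m\kappa}{16\Gamma}\big(\lambda-7\xi-(1+\kappa)Z\big)$.*
- *(iii) If $h$ is valid for $\mathcal M$ and the environment is consistent with $\mathcal M$, then $\mathbb E[1/\rho_h]\le1$.*

So falling short of the claim $\lambda$ reduces the total weight, while a valid certificate is unlikely to lose much of its own.

## 4 Learning in ω-Regular RMDPs

The proofs for this section are in Appendix C.

**Selecting Certificates.** The learner does not know the value. It favors certificates with high claims, but it must test enough weight to make progress.

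**Lemma 6.** *Let $w$ be a distribution on countably many certificates, with mean claim $\bar\lambda$, and let $\eta\in(0,\frac14]$. There is a finitely supported rational vector $0\le\mu\le w$ whose total $m>0$ and least claim $\lambda$ satisfy*
$$\lambda-\eta/m\ge\bar\lambda-\eta\ln(4/\eta).$$
*In particular, $\eta/m\le2$.*

**Algorithm 2: $\mathsf{Learn}(\pi,\eta)$**, for a prior $\pi$ on countably many certificates and $\eta\in(0,\frac14]$. Set $w\gets\pi$ and $\gamma=\eta/(64\Gamma)$. In each episode:

1. Multiply every $w(h)$ by $e^{\gamma\lambda_h}$, and let $W=\sum_hw(h)$.
2. Take the first $\mu$, in a fixed enumeration, that satisfies Lemma 6 for $w/W$.
3. Run $\mathsf{Play}(\mu,\eta/(4m),\eta/7)$.
4. For each $h$ in the support of $\mu$, add $W\mu_h(\rho_h-1)$ to $w(h)$.

The arguments of $\mathsf{Play}$ range over a countable set. All choices inside it can thus be fixed in advance, and the learner is measurable. The team of $\bot$ never loses weight, so $W$ stays positive.

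**Theorem 7.** *Let $h$ be valid for $\mathcal M$, and let the environment be consistent with $\mathcal M$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 2 satisfies for all $K$*
$$K\lambda_h-\mathrm{Win}_K\le\eta K\ln\frac{11}\eta+\frac{64\Gamma}\eta\ln\frac1{\delta\,\pi(h)}.\tag{2}$$
*Given $K\ge2$ and the uniform prior on $N\ge2$ certificates, a suitable $\eta$ yields*
$$\mathbb E[K\lambda_h-\mathrm{Win}_K]=O\big(\sqrt{n|A|K\log N\log K}\big).$$

**Candidate Models.** Giving each candidate its certificate from Proposition 2 yields our main result.

**Theorem 8.** *Fix a parity objective, a countable class of $s$-rectangular RMDPs with a prior $\pi$, and $\eta\in(0,\frac14]$. There is a learner with the following guarantee for every member $\mathcal M$, every consistent environment and every $\delta\in(0,1)$. With probability at least $1-\delta$, for all $K$,*
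$$\mathrm{Reg}_K\le\eta K\ln\frac{11}\eta+\frac{64(n+1)|A|}\eta\ln\frac1{\delta\,\pi(\mathcal M)}.$$
*For a class of $N\ge2$ RMDPs and a given $K\ge2$, expected regret $O(\sqrt{n|A|K\log N\log K})$ is achievable.*

In any fixed encoding, fewer than $2^{L+1}$ RMDPs have size at most $L$. They can thus be learned with regret $O(\sqrt{n|A|LK\log K})$.

**Restarts.** The alarm detects every losing play after finitely many steps. This gives a guarantee in a setting with no completed infinite episodes. Suppose that the agent may abandon its current play at any time and restart from $s_0$.

**Theorem 9.** *Fix an objective, a class and a prior as in Theorem 8, and let $\lambda\in(0,1]$. There is an agent with the following guarantee for every member $\mathcal M$ with $\mathrm{val}(\mathcal M)\ge\lambda$ and every consistent environment. Almost surely, it restarts finitely often and its last play is winning. The expected number of restarts is at most*
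$$\frac{128(n+1)|A|}\lambda\Big(1+\ln\frac1{\pi(\mathcal M)}\Big).$$

**Learning Without Candidates.** A certificate need not describe the whole RMDP. It is enough to record the order of the values and the approximate logarithm of each gap between them.

**Lemma 10 (Rounding).** *Let $g\in(0,1]$, $\zeta\in(0,\frac12]$ and $r=1+\zeta/(2n)$. There is a set $G\subseteq[0,1]^S$ with $\log|G|=O\big(n\log(n\zeta^{-1}\log(4/g))\big)$ and the following property. Let $u\in[0,1]^S$, and let $0=u_0<\dots<u_j$ list $0$ and the entries of $u$. If all gaps $u_i-u_{i-1}$ are at least $g$, then $\phi\circ u\in G$ for some $\phi$ such that:*

- *$\phi(0)=0$, and $\phi$ is linear on each $[u_{i-1},u_i]$;*
- *the slopes lie in $[1-\zeta,1]$, and each is at least $r$ times the previous one.*

**Theorem 11.** *Given $L$, $K\ge2$ and a parity objective, there is a learner whose expected regret is*
$$O\big(n\sqrt{(d+1)|A|K}\,\log(LK)\big)$$
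*on every linearly defined $(s,a)$-rectangular RMDP of encoding size at most $L$, against every consistent environment.*

**Theorem 12.** *Given $H\ge4$, $K\ge2$ and a reachability objective, there is a learner such that, for every $s$-rectangular RMDP $\mathcal M$ and every consistent environment,*
$$\mathbb E[K\,\mathrm{val}_H(\mathcal M)-\mathrm{Win}_K]=O\Big(n|A|\sqrt{K\log K\,\big(\log(n|A|K)+\log\log H\big)}\Big).$$

In Theorem 12, $H$ limits only the benchmark. The learner's own plays may be longer.

## 5 Lower Bounds

Both lower bounds use $s$-rectangular sets in which the agent must decide how long to wait. The proofs are in Appendix D.

**Theorem 13.** *Let $n\ge3$, $|A|\ge2$ and $K\ge1$. The following hold for reachability in polytopic $s$-rectangular RMDPs.*

- *(i) For every $N\ge(n|A|)^2$, there is a class of at most $N$ RMDPs on which every learner has worst-case expected regret $\Omega\big(\min\{K,\sqrt{n|A|K\log N}\}\big)$.*
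- *(ii) If $\sqrt H\ge256+n+\ln K$, then for every learner there are an RMDP and a consistent environment with*
$$\mathbb E[K\,\mathrm{val}_H-\mathrm{Win}_K]=\Omega\big(\min\{K,\sqrt{n|A|K\log\log H}\}\big).$$

For fixed $n$ and $A$, and $H$ as in (ii), the optimal regret against the $H$-step value is thus $\min\{K,\sqrt{K\log\log H}\}$ up to a factor $O(\log K)$.

For Büchi objectives, no nontrivial guarantee is possible without restricting the uncertainty sets. This is so even if the guarantee may depend on the RMDP.

**Theorem 14.** *There is a Büchi objective on three states and two actions with the following property. For every learner, there are an $s$-rectangular RMDP with compact convex uncertainty sets and value $1$, and a consistent environment, such that almost surely every episode is lost.*

This cannot happen under $(s,a)$-rectangularity. By Proposition 2, the bandit algorithm Exp3 (Auer et al. 2002), run over all positional policies, then has regret $O(\sqrt{K|A|^n\,n\log|A|})$.

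## 6 Conclusion and Future Work

Robust parity values can be learned from adversarial plays for every countable class of rectangular RMDPs. For large finite classes of $s$-rectangular RMDPs, we determined the optimal regret up to a factor $\sqrt{\log K}$. With arbitrary $s$-rectangular sets, reachability costs a factor $\sqrt{\log\log H}$, and Büchi objectives are not learnable.

Three questions remain. Our learners are information-theoretic, and we do not know polynomial-time versions. Theorems 12 and 13(ii) differ by a factor $\sqrt{n|A|}$, apart from logarithms. Finally, we do not know whether arbitrary $(s,a)$-rectangular sets allow regret $\mathrm{poly}(n,|A|)\sqrt K$.

## References

- Abate, Giacobbe and Roy (2024). Stochastic omega-regular verification and control with supermartingales. arXiv:2405.17304.
- de Alfaro, Henzinger and Majumdar (2003). Discounting the future in systems theory. ICALP.
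- Appel and Kosoy (2025). Regret bounds for robust online decision making. arXiv:2504.06820.
- Asadi and Chatterjee (2026). The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447.
- Asadi, Chatterjee, Kafshdar Goharshady, Karrabi, Montaseri and Shafiee (2026a). Quantitative analysis of ω-regular robust MDPs. arXiv:2608.25968.
- Asadi, Chatterjee, Ibsen-Jensen and Totzke (2026b). Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612.
- Ashok, Křetínský and Weininger (2019). PAC statistical model checking for Markov decision processes and stochastic games. CAV.
- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Ben-David, Pál and Shalev-Shwartz (2009). Agnostic online learning. COLT.
- Chen, Li and Yannakakis (2024). Computing a fixed point of contraction maps in polynomial queries. STOC.
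- Esparza, Kiefer, Křetínský and Weininger (2021). Enforcing ω-regular properties in Markov chains by restarting. CONCUR.
- Fearnley (2026). How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217.
- Hansen, Ibsen-Jensen and Miltersen (2011). The complexity of solving reachability games using value and strategy iteration. CSR.
- Liu, Luo, Ratliff and Zhang (2026). Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.
- Perez, Somenzi and Trivedi (2023). A PAC learning algorithm for LTL and omega-regular objectives in MDPs. arXiv:2310.12248.
- Tian, Wang, Yu and Sra (2021). Online learning in unknown Markov games. ICML.
- Yang, Littman and Carbin (2022). On the (in)tractability of reinforcement learning for LTL objectives. IJCAI.
- T. Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci.
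- Z. Zhang, Ji and Du (2022). Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT.

## A Related Work

**Learning Logical Objectives.** When single transitions are counted, $\omega$-regular objectives are not uniformly learnable even in MDPs (Yang, Littman and Carbin 2022). Positive results in that model use a smallest transition probability (Ashok, Křetínský and Weininger 2019) or a recurrence time (Perez, Somenzi and Trivedi 2023). We count episodes or restarts instead. Esparza et al. (2021) enforce $\omega$-regular properties by restarts in unknown Markov chains. Theorem 9 adds control and an adversary to their setting.

**Origins of the Tools.** Lemma 3 is related to the balanced points used for contraction maps by Chen, Li and Yannakakis (2024) and in OpenAI's algorithm (see Fearnley 2026). Those algorithms query an operator, whereas our learner sees only adversarial trajectories. The description of parity by nested discounts is due to de Alfaro, Henzinger and Majumdar (2003).

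Appel and Kosoy (2025) also treat robust models as bettors. Lemma 4 is a matrix-scaling form of the importance weighting of Auer et al. (2002). The factor $e^{\gamma\lambda_h}$ follows T. Zhang (2022).

Convex rounding of value gaps, as in Lemma 10, appears in Asadi and Chatterjee (2026) and Asadi et al. (2026b). The proof of Theorem 11 uses Streett supermartingales (Abate, Giacobbe and Roy 2024). Theorem 13 adapts the lower bound for online learning of Ben-David, Pál and Shalev-Shwartz (2009), applied to thresholds.

## B Proofs of Section 3

**Proof of Lemma 1.** To *refresh* coordinate $c$ means to choose a new $\varepsilon_c$ while keeping the higher coordinates. The *cost* of the refresh is $\varepsilon_c+\|f_c(\varepsilon)-f_{c+1}(\varepsilon)\|$. By the definition of a nested limit, the $i$-th refresh can be given cost at most $\xi2^{-i-1}$. The total cost is then at most $\xi/2$.

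Initially, refresh $d,\dots,0$ in this order. After each step with $c_t\in B$, refresh $c_t,\dots,0$. Whenever a coordinate changes, all lower ones are refreshed. So the cost of a coordinate's current value stays the same until that value is discarded.

The distance $\|f(\varepsilon^0)-y\|$ is at most the sum of the initial costs. Refreshing $c,\dots,0$ leaves $f_{c+1}$ unchanged. It therefore changes $f$ by at most the costs of the discarded values plus those of the new values. Each refresh is charged at most twice, which gives (a).

If $c_t\in B$, then $e_t$ is at most the cost of a value discarded at step $t$. This gives (b). If the largest recurring color $c$ is outside $B$, then $\varepsilon_c$ is eventually constant. This gives (c). ∎

**Proof of Proposition 2.** By the contraction principle, there is a unique $v_\varepsilon\in[0,1]^S$ with
$$v_\varepsilon(s)=(1-\varepsilon_{C(s)})(\mathsf Tv_\varepsilon)(s)+\varepsilon_{C(s)}\chi(s).$$
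Together with maximizing mixed actions, these vectors form a valid certificate. Let $y$ be a nested limit of $v_\varepsilon$. We show that $y(s_0)\ge\mathrm{val}(\mathcal M)$.

Apply Lemma 1 with $B$ the odd colors. Write $v_t=v_{\varepsilon^t}$ and $D_t=\prod_{j<t}(1-e_j)$. Against a given agent policy, the environment can keep the conditional mean of $v_t(s_{t+1})$ at most $(\mathsf Tv_t)(s_t)+\xi2^{-t-1}$. Then
$$\mathbb E\big[(1-e_t)(1-v_t(s_{t+1}))\mid\text{past}\big]\ge1-v_t(s_t)-e_t(1-\chi(s_t))-\xi2^{-t-1}.$$
Multiply by $D_t$, sum over $t<T$, and use (a) and (b). This gives
$$\mathbb E D_T\ge\mathbb E\big[D_T(1-v_T(s_T))\big]\ge1-y(s_0)-3\xi.$$
By (c), $D_T\to0$ on winning plays. So the agent wins with probability at most $y(s_0)+3\xi$. Let $\xi\to0$.

In the $(s,a)$-rectangular case, the maximizers can be taken to form a positional policy $\sigma_\varepsilon$. Apply Lemma 1, with $B$ the even colors and $\xi<1$, to the pair consisting of $v_\varepsilon$ and an integer name of $\sigma_\varepsilon$. Let $y$ be the first block of the nested limit. Along the schedule, $\sigma_\varepsilon$ is a single policy $\sigma$. Against any environment, $\sigma$ ensures
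$$\mathbb E\big[(1-e_t)v_t(s_{t+1})\mid\text{past}\big]\ge v_t(s_t)-e_t\chi(s_t).$$
Summing as before gives $\mathbb ED_T\ge y(s_0)-2\xi\ge\mathrm{val}(\mathcal M)-2\xi$. Now $D_T\to0$ on losing plays, so $\sigma$ is $2\xi$-optimal. There are finitely many positional policies, so one of them is optimal. ∎

**Proof of Lemma 3.** Put $v^h(\bot)=0$, and choose a vertex that maximizes $\sum_{h,s}\mu(h,s)v^h(s)$. Linear programming duality gives numbers $\beta_h$ and $x(s)$ with
$$\beta_h+x(s)\ge v^h(s),\qquad\text{with equality if }\mu(h,s)>0.$$
Shift them so that $x(\bot)=0$. The column $\bot$ then gives $\beta_h\ge0$, and (ii) follows. A member $h$ of the team of $\bot$ has $\beta_h=0$, so $x\ge v^h\ge0$. Every team is nonempty, so (ii) also gives $x\le1$. ∎

**Proof of Lemma 4.** For $X\subseteq A$, let $\omega(X)$ be the total weight of those $h$ with $\operatorname{supp}\alpha^h\subseteq X$. Let $A'$ be inclusion-minimal among the nonempty sets that maximize $\omega(X)/|X|$. The maximum $D^*$ is at least $D$. Set $\theta_h=0$ and $b_h=0$ unless $\operatorname{supp}\alpha^h\subseteq A'$, and from now on sum only over the remaining $h$. For $\tau\in\mathbb R^{A'}$, let
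$$F(\tau)=\sum_h\omega_h\ln\sum_{a\in A'}\alpha^h(a)e^{\tau_a}-D^*\sum_{a\in A'}\tau_a.$$
Adding a constant to all coordinates does not change $F$. If $\min\tau=0$, then up to a bounded term $F(\tau)$ equals
$$\sum_h\omega_h\max_{a\in\operatorname{supp}\alpha^h}\tau_a-D^*\sum_a\tau_a=\int_0^{\max\tau}\big(D^*|X_u|-\omega(X_u)\big)\,du,$$
where $X_u=\{a\in A':\tau_a\le u\}$. For $0\le u<\max\tau$, the set $X_u$ is a nonempty proper subset of $A'$. By minimality, the integrand is at least a positive constant. Hence $F$ has a minimizer $\tau$.

Put $\theta_h(a)=\alpha^h(a)e^{\tau_a}/\sum_b\alpha^h(b)e^{\tau_b}$ on $A'$, and zero elsewhere. Stationarity gives $\sum_h\omega_h\theta_h(a)=D^*$ for $a\in A'$. Let $\alpha(a)$ be proportional to $e^{-\tau_a}$ on $A'$, and zero elsewhere. Then $\alpha(a)\theta_h(a)$ is proportional to $\alpha^h(a)$. Finally, multiply all stakes by $D/D^*$. ∎

**Proof of Lemma 5.**

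*Telescoping.* Let $\Phi(u)=-\ln(1-\kappa u)$. On $[0,1]$ we have $\kappa\le\Phi'\le2\kappa$, and $\Phi(1)\le\kappa+\kappa^2<1$. Write $o_t=x_t(s_{t+1})$. Since $\ln(1+z_t)=\Phi(x_t(s_t))-\Phi(\hat x_t)$, the value of $Y$ after $T\ge1$ steps, up to the alarm, is
$$Y_T=\Phi(x_0(s_0))-\Phi(o_{T-1})+\sum_{0<t<T}\big(\Phi(x_t(s_t))-\Phi(x_{t-1}(s_t))\big)+\sum_{t<T}\big(\Phi(o_t)-\Phi(\hat x_t)\big).$$
Each block of a nested limit is a nested limit of the corresponding block of $f$. So Lemmas 1(a) and 3(i) give $x_0(s_0)\ge\lambda-\xi$. The first sum is at least $-2\kappa\xi$ by Lemma 1(a). In the second sum, the steps of even color contribute at least $-2\kappa\xi$ by Lemma 1(b). A step of odd color contributes at least $\kappa e_to_t$. Therefore
$$Y_T\ge\kappa(\lambda-5\xi)-\Phi(o_{T-1})+\kappa\sum_{t<T:\ C(s_t)\text{ odd}}e_to_t.\tag{3}$$

*Part (i).* Suppose that there is no alarm. If $o_{T-1}\le\xi$ for some $T$, then (3) would give $Y_T\ge\kappa(\lambda-7\xi)$. So $o_t>\xi$ for all $t$. Since $Y_T$ is bounded above, (3) shows that the rates of the odd steps have a finite sum. By Lemma 1(c), the play is winning.

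*Part (ii).* We have $z_t\in[-\frac12,1]$. On this interval $\ln(1+z)\le4z/(4+z)$, because the difference $4z/(4+z)-\ln(1+z)$ vanishes at $0$ and its derivative has the sign of $z(8-z)$. By convexity in $\theta\in[0,1]$,
$$\frac1{1+\theta z/4}\le1-\frac{\theta z}{4+z}\le1-\frac\theta4\ln(1+z).$$
The total stake is $D$, so step $t$ changes the total weight by at most $-\frac D4\ln(1+z_t)$. After $T$ steps, the total weight is therefore at most $m-mY_T/(8\Gamma)$.

Let $Y_*$ be the value of $Y$ at the alarm, or $\inf_{T\ge1}Y_T$ if there is none. A finite sum of lower limits is at most the lower limit of the sum. Hence $\sum_{h,s}\omega_\infty(h,s)\le m-mY_*/(8\Gamma)$.

Let $r_s$ be the ratio of $\sum_h\omega_\infty(h,s)$ to the initial team weight $m/(n+1)$. The function $\psi$ is concave, and $\psi(r)=\frac{1+r}2-\frac{(1-r)^2}{2(1+r)}$. Jensen's inequality within each team gives
$$\sum_h\mu_h(\rho_h-1)\le-\frac{mY_*}{16\Gamma}-\frac m{n+1}\sum_s\frac{(1-r_s)^2}{2(1+r_s)}.$$
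By (3), always $Y_*\ge\kappa(\lambda-7\xi)-\Phi(1)$. There are three cases.

- If there is no alarm, then (ii) follows from $\Phi(1)\le\kappa(1+\kappa)$.
- If the first alarm condition holds, then $Y_*\ge\kappa(\lambda-7\xi)$, and (ii) follows.
- Otherwise some $r_s<\frac12$. The last term then subtracts at least $\frac m{12(n+1)}$. This exceeds $\frac{m\Phi(1)}{16\Gamma}$, and (ii) follows again.

*Part (iii).* Let $h$ be valid and in the team of $s_t$. Condition on the past and on the environment's choice $q$. Put $v=v^h_{\varepsilon^t}$ and $p=\sum_a\alpha^h_{\varepsilon^t}(s_t)(a)q_a$. By Lemma 3(ii), $v\le x_t+\beta$ for some $\beta\ge0$, with equality at $s_t$. Substituting in (1) gives
$$x_t(s_t)\le(1-e_t)\,p\cdot x_t+e_t\chi(s_t).$$
So $z_t$, viewed as a function of $s_{t+1}$, has nonpositive mean under $p$. By Lemma 4, the conditional mean of $\theta_h(a_t)z_t$ is $b_h$ times this mean.

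Consequently, for each team $s$ containing $h$, the ratio $\mu(h,s)/\omega(h,s)$ is a nonnegative supermartingale that starts at $1$. It converges almost surely to a limit $R_s$ with $\mathbb ER_s\le1$. We have $1/\psi(1/R_s)=(1+R_s)/2$, whose mean is at most $1$. Since $\rho_h$ is an average of the numbers $\psi(1/R_s)$, convexity of $u\mapsto1/u$ gives (iii). ∎

## C Proofs of Section 4

**Proof of Lemma 6.** Let $F(t)=w\{h:\lambda_h\ge t\}$. Let $b$ be the supremum of $t-\eta/F(t)$ over those $t\in[0,1]$ with $F(t)>0$. Then $-\eta\le b\le1-\eta$, and $F(t)\le\eta/(t-b)$ for $t\in[b+\eta,1]$. Hence
$$\bar\lambda=\int_0^1F(t)\,dt\le b+\eta+\eta\ln\frac{1-b}\eta<b+\eta\ln\frac4\eta.$$
So some $t$ satisfies $t-\eta/F(t)>\bar\lambda-\eta\ln(4/\eta)$. Take a close enough finitely supported rational approximation, from below, of $w$ restricted to $\{\lambda_h\ge t\}$. Finally, $\eta/m\le1+\eta\ln(4/\eta)\le2$. ∎

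**Proof of Theorem 7.** Consider one episode, and let $\bar\lambda$ be the mean claim after step 1. The total weight before that step, divided by the total after it, is the mean of $e^{-\gamma\lambda_h}$ under the new weights. By Jensen's inequality, step 1 raises the logarithm of the total by at most $\gamma\bar\lambda$.

We have $m\kappa/(16\Gamma)=\gamma$ and $\kappa\le\eta/m$. By Lemmas 5(ii) and 6, the whole episode raises this logarithm by at most
$$\gamma\big(\bar\lambda-\lambda+\eta+\eta/m+Z\big)\le\gamma\big(Z+\eta\ln(11/\eta)\big).$$
The initial total is $1$. By Lemma 5(i), after $K$ episodes,
$$\ln w(h)\le\gamma\big(\mathrm{Win}_K+\eta K\ln(11/\eta)\big).$$

Step 4 multiplies $w(h)$ by a convex combination of $1$ and $\rho_h$, with coefficients fixed before the episode. By Lemma 5(iii) and convexity, the product of the inverses of these factors is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays at most $1/\delta$ forever with probability at least $1-\delta$. On this event,
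$$\ln w(h)\ge\gamma K\lambda_h+\ln(\delta\pi(h))\qquad\text{for all }K.$$
Comparing the two bounds proves (2).

Integrating over $\delta$ bounds the expectation by the right side of (2), with $\ln(1/\delta)$ replaced by $1$. Take $\eta=\sqrt{\Gamma\ln N/(K\ln K)}$. If this exceeds $\frac14$, then the trivial bound $K$ already suffices. ∎

Theorem 8 follows directly from Theorem 7 and Proposition 2.

**Proof of Theorem 9.** Keep the certificates of the members with value at least $\lambda$, with initial weights $w=\pi$. In each attempt, let $W$ be their total weight and choose a finitely supported rational $\mu\le w/W$ with $m\ge\frac12$. Run $\mathsf{Play}(\mu,\frac12,\lambda/14)$. At an alarm, update $w$ as in step 4 of Algorithm 2 and restart.

By Lemma 5(ii), each restart multiplies $W$ by at most $1-\lambda/(128\Gamma)$. As above, with probability at least $1-\delta$, the certificate of $\mathcal M$ always keeps weight at least $\delta\pi(\mathcal M)$. There are then at most $\frac{128\Gamma}\lambda\ln\frac1{\delta\pi(\mathcal M)}$ restarts. Integrating over $\delta$ gives the bound. The last attempt has no alarm, so it is winning by Lemma 5(i). ∎

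**Proof of Lemma 10.** Give the $i$-th gap the slope in $(r^{2(i-n)-1},r^{2(i-n)}]$ for which the rise $\phi(u_i)-\phi(u_{i-1})$ is an integer power of $r$. Consecutive slopes have ratio at least $r$. All slopes lie between $r^{-2n}\ge1-\zeta$ and $1$.

Each rise lies in $[g/2,1]$, so it has $O(n\zeta^{-1}\log(4/g))$ possible values. The vector $\phi\circ u$ is determined by at most $n$ rises and by the rank of each state. Let $G$ consist of all vectors in $[0,1]^S$ with such a description. ∎

**Proof of Theorem 11.** We use three results of Asadi et al. (2026a) on linearly defined $(s,a)$-rectangular RMDPs:

- the agent has a positional policy $\sigma$ that is optimal from every state;
- once $\sigma$ is fixed, the values are those of the finite MDP in which the environment picks vertices of the sets $\mathcal P(s,\sigma(s))$;
- these vertices have bit size $\mathrm{poly}(L)$.

Let $v$ be the value vector and $U=\{s:v(s)>0\}$. For odd $c$, put $U_c=\{s\in U:C(s)\le c\}$. Let $u_c(s)$ be the largest expected number of visits to color $c$ before leaving $U_c$ in the finite MDP, with $u_c=0$ outside $U_c$. It is finite, because an end component inside $U_c$ that contains color $c$ would have value $0$.

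Both $v$ and $u_c$ are attained by positional policies of the finite MDP. So they solve linear systems of polynomial size and have bit size $\mathrm{poly}(L)$. Choose an integer $R=2^{\mathrm{poly}(L)}$, depending only on $L$, that bounds every $u_c$. Put $b_c=1-u_c/R$. For all $p\in\mathcal P(s,\sigma(s))$,
$$p\cdot v\ge v(s),\qquad p\cdot b_c\ge b_c(s)+\frac{\mathbf 1[C(s)=c]}R\quad\text{if }s\in U_c.$$
Apply Lemma 10 to $v$ and to each $b_c$, with $g=2^{-\mathrm{poly}(L)}$ and $\zeta=1/K$. The maps $\phi$ are convex with slopes at least $\frac12$. By Jensen's inequality, the rounded vectors satisfy
$$p\cdot v'\ge v'(s),\qquad p\cdot b'_c\ge b'_c(s)+\frac{\mathbf 1[C(s)=c]}{2R}\quad\text{if }s\in U_c.\tag{4}$$
Define $\mathcal M'$ by allowing exactly the distributions satisfying (4) at $(s,\sigma(s))$, and all distributions at the other pairs. Every environment consistent with $\mathcal M$ is consistent with $\mathcal M'$.

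Under $\sigma$ in $\mathcal M'$, the process $v'(s_t)$ is a submartingale in $[0,1]$, and $v'$ vanishes exactly outside $U$. So the play stays in $U$ with probability at least $v'(s_0)$. By (4), from any fixed time on, the expected number of visits to color $c$ before leaving $U_c$ is at most $2R$. So almost every play that stays in $U$ is winning. Hence
$$\mathrm{val}(\mathcal M')\ge v'(s_0)\ge\mathrm{val}(\mathcal M)-1/K.$$
The RMDP $\mathcal M'$ is determined by $\sigma$ and at most $d+1$ vectors from $G$. It thus lies in a fixed class with $\log N=O((d+1)n\log(LK))$. Apply Theorem 8. ∎

**Proof of Theorem 12.** Put $\zeta=1/K$, $\beta=\zeta/H$ and $g=\beta\zeta/4$. Let $w$ equal $1$ on the targets and satisfy $w(s)=(1-\beta)(\mathsf Tw)(s)$ elsewhere. Backward induction gives
$$w(s_0)\ge(1-\beta)^H\mathrm{val}_H\ge\mathrm{val}_H-\zeta.$$
Let $u$ be $\max(w-\zeta,0)$, rounded down to multiples of $g$. Let $v=\phi\circ u$ and $r$ be as in Lemma 10. Then $v(s_0)\ge\mathrm{val}_H-4\zeta$.

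Consider a non-target state $s$ with $u(s)>0$, and let $\alpha$ attain $(\mathsf Tw)(s)$. Since $w(s)\ge\zeta$, we have $(\mathsf Tw)(s)\ge w(s)+4g$. Hence $\sum_a\alpha(a)q_a\cdot u\ge u(s)+3g$ for all $q\in\mathcal P(s)$. Mixing in the uniform distribution with weight $g$ gives $\alpha'\ge g/|A|$ with
$$\sum_a\alpha'(a)\,q_a\cdot u\ge u(s)+2g.$$
Round each $\alpha'(a)$ down to a power $\alpha''(a)$ of $r$.

Let $k\ge\frac12$ be the slope of $\phi$ just below $u(s)$, and put $y=u-u(s)$. With $y_+$ and $y_-$ the positive and negative parts of $y$, Lemma 10 gives $v-v(s)\ge k(ry_+-y_-)$. Since $\alpha'/r\le\alpha''\le\alpha'$,
$$\sum_a\alpha''(a)\,q_a\cdot(v-v(s))\ge k\sum_a\alpha'(a)\,q_a\cdot y\ge g.$$
Normalizing $\alpha''$ only increases the left side. So (1) holds at $s$ whenever $\varepsilon_1\le g$. At targets and at states with $u(s)=0$, it holds for every mixed action, and we use a fixed action there.

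Define $v_\varepsilon=v$ if $\varepsilon_1\le g$, and $v_\varepsilon=0$ otherwise. This is a valid certificate with claim $v(s_0)$. It is determined by an element of $G$ and at most $n|A|$ exponents, each with $O(nK\log(|A|HK))$ possible values. So it lies in a fixed set of $N$ certificates with
$$\log N=O\big(n|A|(\log(n|A|K)+\log\log H)\big).$$
Apply Theorem 7. ∎

## D Proofs of Section 5

**Proof of Theorem 13.**

*The models.* The agent first moves down a deterministic binary tree with $\lfloor(n-1)/2\rfloor$ leaves. There are also a target and a losing sink. At each leaf, group the actions into $\lfloor|A|/2\rfloor$ pairs. Unused actions lead to the sink, and a spare state is unreachable. An *arm* is a leaf together with one of its pairs. There are $Q$ arms, with $n|A|/12\le Q\le n|A|$.

Fix $\ell\ge1$, and put $m=\lceil8K/(Q\ell)\rceil$ and $\Delta=1/(64\sqrt m)$. For $1\le j<2^\ell$ and $e=\pm1$, an arm in *mode* $(j,e)$ behaves as follows.

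- Its first action ends the play with probability $16^{-j}$, and otherwise stays at the leaf. If it ends the play, it wins with probability $\frac12+e\Delta$.
- Its second action ends the play at once and wins with probability $\frac12-e\Delta$.

For an arm $i$ and an integer $0\le\theta<2^\ell$, define $\mathcal M_{i,\theta}$ as follows. Arm $i$ is restricted to the convex hull of the modes $(j,+1)$ with $j\le\theta$ and $(j,-1)$ with $j>\theta$. All other arms are unrestricted.

*The value.* Let the agent go to arm $i$, and there play its second action with probability $p=16^{-\theta}/4$ and its first action otherwise. In every permitted mode, the favorable action is at least three times as likely to end the play as the other one. So at each step, the probability of winning is at least $\frac12+\frac\Delta2$ times the probability of ending. This inequality passes to the convex hull. The probability of ending is at least $p$ at each step. Hence
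$$\mathrm{val}\ge\tfrac12+\tfrac\Delta2,\qquad\mathrm{val}_H\ge\tfrac12+\tfrac\Delta2-(1-p)^{H-n}.\tag{5}$$

*The environment.* Draw an arm $i^*$ and $\ell$-bit numbers $\theta_i$ for all arms, uniformly and independently. An arm is *pulled* when one of its actions ends an episode. Each arm passes through $\ell$ stages of $m$ pulls.

In stage $t$, arm $i$ uses the number $j$ formed by the first $t-1$ bits of $\theta_i$, then a one, then zeros. It uses $e=+1$ exactly when $j\le\theta_i$, that is, when bit $t$ of $\theta_i$ is one. After its last stage, the arm is *exhausted*. An exhausted arm leads to the sink, except that $i^*$ keeps its last mode. This environment is consistent with $\mathcal M_{i^*,\theta_{i^*}}$.

*Pulls before exhaustion.* For each arm and stage, draw signs $U_1,\dots,U_m$ that are independent given $e$ and have mean $2e\Delta$. The $k$-th pull of the stage wins if $U_k=+1$ when the first action ends the play, and if $U_k=-1$ when the second does. Let $J=+1$ and $J=-1$ in these two cases. Let $J=0$ if this pull does not occur within $K$ episodes.

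The variable $J$ is a function of $U_1,\dots,U_{k-1}$ and of randomness independent of $(e,U_1,\dots,U_m)$. So the expected contribution of this pull to $\mathrm{Win}_K-K/2$ is
$$\tfrac12\mathbb E[JU_k]=\Delta\,\mathbb E[J\hat e],\qquad\text{where }\hat e=\mathbb E[e\mid U_1,\dots,U_{k-1}].$$
Given $e$, each sign has relative entropy at most $4\Delta^2$ from a uniform sign. Pinsker's inequality therefore gives
$$\mathbb E\hat e^2\le2I(e;U_1,\dots,U_{k-1})\le8(m-1)\Delta^2.$$
There are $Q\ell m$ potential pulls, and $\sum J^2\le K$. Also $Q\ell(m-1)\le8K$. By the Cauchy–Schwarz inequality, these pulls contribute at most
$$\Delta\sqrt{K\cdot Q\ell m\cdot8(m-1)\Delta^2}\le8K\Delta^2\sqrt m=K\Delta/8.$$

*The remaining episodes.* Until $i^*$ is exhausted, the process agrees with the one in which every exhausted arm leads to the sink. That process is independent of $i^*$ and exhausts at most $K/(\ell m)\le Q/8$ arms. So $i^*$ is exhausted with probability at most $\frac18$. Its later pulls thus contribute at most $K\Delta/8$ in expectation. All other episodes are lost.

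Altogether, $\mathbb E\,\mathrm{Win}_K\le K/2+K\Delta/4$. This also holds for some fixed choice of $i^*$ and the $\theta_i$. By (5), the expected regret is then at least
$$K\Delta/4=\Omega\big(\min\{K,\sqrt{Q\ell K}\}\big).$$

For (i), take $\ell=\lfloor\log_2(N/(n|A|))\rfloor=\Omega(\log N)$. There are $Q2^\ell\le N$ models.

For (ii), take the largest $\ell$ with $16^{2^\ell}\le\sqrt H$. Then $\ell\ge1$, $\ell=\Omega(\log\log H)$ and $p\ge4/\sqrt H$. Since $m\le8K$, we get $(1-p)^{H-n}\le e^{-2\sqrt H}\le\Delta/8$. So the regret against $\mathrm{val}_H$ is at least $K\Delta/8$. ∎

**Proof of Theorem 14.** The states are $s_0$ of color $1$, a state $s_+$ of color $2$ that returns to $s_0$, and a sink of color $1$. At $s_0$, the *option* $(\beta,\delta)$ acts as follows.

- The action *wait* moves to $s_+$ with probability $\beta$, and otherwise stays at $s_0$.
- The action *go* moves to the sink with probability $\delta$, and otherwise to $s_+$.

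Put $\delta_{k,j}=1/(k+j)$ for $k,j\ge1$. We will choose numbers $0<\beta_{k,j}\le\delta_{k,j}$. The uncertainty set at $s_0$ is the convex hull of $(0,0)$ and all $(\beta_{k,j},\delta_{k,j})$. These options form a compact set, so their convex hull is compact.

*The value is $1$.* Call a maximal stay at $s_0$ a *round*. Given $\epsilon>0$, choose $p\in(0,\frac12]$ with $p\le\epsilon\beta_{k,j}/2$ for the finitely many pairs with $\delta_{k,j}>\epsilon$. Every permitted option then satisfies
$$p\delta\le\epsilon\big(p+(1-p)\beta\big).$$
So playing *go* with probability $p$ ends the round almost surely, and reaches the sink with probability at most $\epsilon$. Using $\epsilon2^{-j}$ in round $j$ wins with probability at least $1-\epsilon$.

*The learner loses.* At the start of round $j$ of episode $k$, the environment tosses a hidden fair coin. According to the outcome, it uses $(0,0)$ or $(\beta_{k,j},\delta_{k,j})$ throughout the round. We choose the numbers $\beta_{k,j}$ by recursion along the lexicographic order on $(k,j)$.

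Let $E_j$ be the event that round $j$ of episode $k$ begins. Let $T\in\mathbb N\cup\{\infty\}$ be the number of times that the learner would wait in this round if it remained at $s_0$. The law of $T$ on $E_j$ depends only on numbers already chosen, and $T$ is independent of the new coin. Thus
$$\Pr[E_j\setminus E_{j+1}]\ge\tfrac12\Pr[E_j,\ T=\infty]+\tfrac12\delta_{k,j}\,\mathbb E\big[(1-\beta_{k,j})^T;\ E_j,\ T<\infty\big].$$
As $\beta_{k,j}\to0$, the right side tends to at least $\frac12\delta_{k,j}\Pr[E_j]$. Choose $\beta_{k,j}$ so that it is at least $\frac14\delta_{k,j}\Pr[E_j]$. Then $\Pr[E_{j+1}]\le(1-\delta_{k,j}/4)\Pr[E_j]$. Since $\sum_j\delta_{k,j}=\infty$, we get $\Pr[E_j]\to0$. So almost surely every episode visits $s_+$ only finitely often and is lost. ∎
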